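# Sequential Normalized Maximum Likelihood without Compactness: Regret (k/2) log n + O(k) for All Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case log-loss regret of the sequential normalized maximum likelihood (SNML) strategy for $k$-dimensional exponential families. Kotłowski and Grünwald bounded it by $(k/2)\log n+O(1)$ when the parameter set is compact, with a constant that depends on the family and on the set. We first replace compactness by a weaker, affine-invariant tail condition, which many families satisfy on their whole parameter space. We then show that for every log-concave family and every closed convex parameter set, the regret after the first outcome is at most $(k/2)\log n+Ck$ for all $n$ and $k$, where $C$ is an absolute constant. On the whole parameter space, SNML is therefore minimax up to a constant per parameter, at every horizon.

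## 1 Introduction

In online density estimation, a forecaster sees outcomes $x_1,x_2,\dots$ one by one. Before each outcome it announces a density, and it pays minus the logarithm of that density at the outcome. Its *regret* is its total loss minus that of the best fixed distribution in a model. We take the model to be a $k$-dimensional exponential family with parameter set $\Theta_0$.

The *sequential normalized maximum likelihood* (SNML) strategy plays each round as if it were the last. Kotłowski and Grünwald (2011, Theorem 4) proved that its regret is at most $\frac k2\log n+O(1)$ when $\Theta_0$ is convex and compact. This theorem has two limitations. First, it does not cover the whole parameter space. The authors asked whether compactness can be dropped if a few initial rounds are not counted. Second, its $O(1)$ term depends in an unspecified way on the family, on $\Theta_0$ and on $k$. So it does not say how large $n$ must be before $\frac k2\log n$ describes the regret.

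We address both points. Theorem 2 gives the bound $\frac k2\log n+O(1)$ whenever the standardized outcome has uniformly exponential tails. It contains the compact case and covers, for example, multivariate Gaussians with unrestricted mean and covariance. Our main result, Theorem 5, shows that for log-concave families the regret from the second round on is at most
$$\frac k2\log n+Ck .$$
Here $C$ does not depend on the family, the parameter set, the data, $n$ or $k$. Theorem 6 gives a matching lower bound for every such family on its whole parameter space. Section 5 shows that the term of order $k$ is needed, and that some assumption on the family is needed too.

Theorem 5 has to hold when $k$ is much larger than $n$. In that regime a single outcome moves the estimator too far for a Taylor expansion of the likelihood. We instead pass to a nearly worst member of the family, where a second-order optimality condition controls the estimator. We then observe the outcome through a Gaussian channel.

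**Related Work** SNML is due to Rissanen and Roos (2007), and the last-step minimax idea appears in Takimoto and Warmuth (2000). Hedayati and Bartlett (2012) and Bartlett et al. (2013) studied when SNML is exactly minimax. In one dimension this happens only for the Gaussian, gamma and Tweedie-3/2 families. Grünwald and Harremoës (2009) and Harremoës (2013) studied finiteness of Shtarkov and Jeffreys integrals without compactness. To our knowledge, the theorem of Kotłowski and Grünwald has remained the best general regret bound for multivariate SNML.

Section 3 adapts their argument and adds a self-concordance estimate. Related conditions on standardized moments appear in Kakade et al. (2010) and Bubeck and Eldan (2015).

Section 4 bounds an exponential moment of a rescaled Cramér transform. Related moment inequalities were obtained by Paouris (2006), Latała and Nayar (2020), Giannopoulos and Tziotziou (2025) and Zhang (2026). An estimate up to a constant factor would not suffice here, because we need the coefficient $1/2$ exactly. Our deep inputs are the slicing theorem and the recently proved Kannan–Lovász–Simonovits (KLS) conjecture. The use of exponential tilts and of Gaussian observations in this area goes back to Klartag (2006) and Eldan (2013), respectively.

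Section 2 fixes notation. Sections 3 and 4 prove the two upper bounds. Section 5 gives examples, Section 6 compares SNML with the Jeffreys and minimax strategies, and Section 7 concludes.

## 2 Notation and Definitions

### 2.1 Exponential Family

Let $h$ be a measure on $\mathbb R^k$ that is not concentrated on an affine hyperplane. Outcomes lie in its support. The family with carrier $h$ has $h$-densities $P_\theta(x)=e^{\theta\cdot x-\psi(\theta)}$, for $\theta\in\Theta=\{\psi<\infty\}$. We assume that $\Theta$ is nonempty and open. Then $\nabla\psi$ is a diffeomorphism from $\Theta$ onto the interior $\Xi$ of the convex hull of the support (Barndorff-Nielsen, 1978). The parameter set $\Theta_0$ is any nonempty, convex, relatively closed subset of $\Theta$, possibly $\Theta$ itself.

A distribution is *log-concave* if it has a log-concave Lebesgue density, and a family is log-concave if its members are. For such a family $\Theta$ is automatically open, because integrable log-concave functions decay exponentially. A distribution is *isotropic* if it has mean $0$ and covariance $I$.

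We often use a centered member $P$ of the family as the carrier. We then write $\Lambda(\theta)=\log\mathbb E_Pe^{\theta\cdot X}\ge0$ instead of $\psi$. We write $\Lambda^*$ for its Legendre transform and $A(\theta)=\nabla^2\Lambda(\theta)$ for the covariance of $P_\theta$. With $\mu=\nabla\Lambda(\theta)$, the KL divergence of $P_\theta$ from $P_{\theta'}$ is
$$D(\theta\|\theta')=\Lambda(\theta')-\Lambda(\theta)-(\theta'-\theta)\cdot\mu=\Lambda^*(\mu)-\theta'\cdot\mu+\Lambda(\theta'). \tag{1}$$
In particular, $D(0\|\theta)=\Lambda(\theta)$. Define
$$F_n(x)=\sup_\theta\{\theta\cdot x-n\Lambda(\theta)\}=n\Lambda^*(x/n),\qquad Z_n(P)=\mathbb E_Pe^{F_n(X)}.$$
The quantity $Z_n(P)$ is at least $1$, is nonincreasing in $n$, and is invariant under invertible linear maps of $X$.

### 2.2 Sequential Prediction

Let $\hat P(x^n)=\sup_{\theta\in\Theta_0}\prod_{i\le n}P_\theta(x_i)$. In round $n$, SNML announces the density proportional to $x\mapsto\hat P(x^{n-1},x)$. For any strategy $q$, the regret incurred after round $n_0$ is
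$$\mathcal R(q;x^n\mid x^{n_0})=-\sum_{i=n_0+1}^n\log q(x_i\mid x^{i-1})+\log\frac{\hat P(x^n)}{\hat P(x^{n_0})}.$$
The case $n_0=0$ is the ordinary regret. For SNML, telescoping gives
$$\mathcal R(P_{\rm SNML};x^n\mid x^{n_0})=\sum_{i=n_0+1}^nr_i,\qquad r_i=\log\int\frac{\hat P(x^{i-1},x)}{\hat P(x^{i-1})}\,h(dx). \tag{2}$$

A sequence is *admissible at time* $n_0\ge1$ if $\Theta_0$ is compact or the sample mean $\bar x_{n_0}$ lies in $\Xi$. In the second case all later sample means lie in $\Xi$ as well. In both cases the maximum likelihood (ML) estimate in $\Theta_0$ exists from time $n_0$ on. In a log-concave family, $h$-almost every $x_1$ makes the sequence admissible at time $1$.

## 3 Regret Bounds under a Tail Condition

Let $\mu_\theta$ and $\Sigma_\theta$ be the mean and covariance of $P_\theta$. Our condition is that, for some $a>0$,
$$\mathbb E_\theta\exp\big(a\,|\Sigma_\theta^{-1/2}(X-\mu_\theta)|\big)\le2\qquad\text{for all }\theta\in\Theta_0. \tag{3}$$
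In this section, $c,C>0$ depend only on $k$ and $a$. We begin with a form of Proposition 1 of Kotłowski and Grünwald (2011). It does not use (3).

**Proposition 1** *Let $\theta_0$ be the ML estimate for $x^{n-1}$. Let $P$ be $P_{\theta_0}$ translated to have mean zero, and let $\mathcal U=\Theta_0-\theta_0$. Then*
$$e^{r_n}\le\mathbb E_P\sup_{u\in\mathcal U}e^{u\cdot X-n\Lambda(u)}\le Z_n(P).$$

**Proof:** Optimality of $\theta_0$ gives $u\cdot(\bar x_{n-1}-\mu_{\theta_0})\le0$ for $u\in\mathcal U$. Hence $P_{\theta_0+u}(x^{n-1})\le\hat P(x^{n-1})e^{-(n-1)\Lambda(u)}$. Multiply by $P_{\theta_0+u}(x)=P_{\theta_0}(x)e^{u\cdot(x-\mu_{\theta_0})-\Lambda(u)}$, take the supremum, and integrate. ■

After a linear change of coordinates we may assume that $P$ is isotropic. By (3), the third derivatives of $\Lambda$ are bounded on $\{|u|\le a/2\}$. Taylor's theorem and convexity give
$$\Lambda(u)\ge c\min(|u|^2,|u|)\ \text{ for all }u,\qquad\Lambda^*(y)\le\tfrac12|y|^2+C|y|^3\ \text{ for }|y|\le c. \tag{4}$$
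The next lemma takes over the role of compactness.

**Lemma 1** *Under (3), there is $n_0=n_0(k,a)$ such that $\mathbb E_P\sup_{u\in\mathcal U}e^{u\cdot X-n_0\Lambda(u)}\le C$.*

**Proof:** Fix a nonzero $u\in\mathcal U$. Put $\sigma(s)^2=u^TA(su)u$ and $\ell(s)=\int_0^s\sigma$. Condition (3) bounds the standardized third moments along the segment $[0,u]$. So for every $v\ne0$,
$$\Big|\frac d{ds}\log v^TA(su)v\Big|\le C\sigma(s).$$
This gives $\|A(u)\|\le e^{C\ell(1)}$. Taking $v=u$ shows that $\sigma$ changes by at most a constant factor while $\ell$ increases by $1$. Hence $(1-s)\sigma(s)\ge c$ whenever $\ell(s)\le\ell(1)-1$, and
$$\Lambda(u)=\int_0^1(1-s)\sigma(s)^2ds\ge c\,(\ell(1)-1).$$
Therefore $\|A(u)\|\le e^{C(1+\Lambda(u))}$.

Let $p_u=dP_u/dP$ and $\varepsilon=\min(1,a\|A(u)\|^{-1/2})$. For $|v|\le\varepsilon$, condition (3) gives $p_{u+v}(x)\ge\frac12p_u(x)e^{v\cdot(x-\nabla\Lambda(u))}$. So the average of $p_{u+v}(x)$ over this ball is at least $p_u(x)/2$. Since $|u|\le C(1+\Lambda(u))$ by (4),
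$$p_u(x)\le e^{C(1+\Lambda(u))}\int_{\{\Lambda<\infty\}}p_v(x)e^{-|v|}\,dv .$$
The integral does not depend on $u$, and its $P$-expectation is at most $\int e^{-|v|}dv$. Any $n_0\ge C+1$ now works. ■

**Theorem 2** *Assume (3), and let the sequence be admissible at time $n_0=n_0(k,a)$. Then $r_n\le\frac k{2n}+\frac C{n^2}$ for $n>n_0$, and hence*
$$\mathcal R(P_{\rm SNML};x^n\mid x^{n_0})\le\frac k2\log\frac n{n_0}+C .$$

**Proof:** We bound the middle term in Proposition 1. For small enough $c$ and $|x|\le cn$, (4) gives
$$F_n(x)\le\frac{|x|^2}{2n}+\frac{C|x|^3}{n^2}\le\frac{|x|^2}n\le\frac{a|x|}2 .$$
Since $e^z\le1+z+z^2e^z$ for $z\ge0$, these $x$ contribute at most $1+\frac k{2n}+\frac C{n^2}$.

For $|x|>cn$, split the supremum. Parameters with $|u|\le a/2$ contribute at most $\mathbb E[e^{a|X|/2};|X|>cn]\le2e^{-acn/2}$. The other parameters have $\Lambda(u)\ge c$, so by Lemma 1 they contribute at most $Ce^{-c(n-n_0)}$. Take logarithms and use (2). ■

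A compact $\Theta_0$ satisfies (3). It also gives $r_i\le r_1<\infty$ for every $i$, because $\hat P(x^{i-1},x)\le\hat P(x^{i-1})\hat P(x)$. So Theorem 2 contains the theorem of Kotłowski and Grünwald.

## 4 Regret Bounds for Log-Concave Families

From now on $c,C>0$ are **absolute** constants, and so are the constants in $O(\cdot)$. We write $H$ for differential entropy, $\mathcal I$ for mutual information, and $W_2$ for the quadratic Wasserstein distance. The vectors $G,G'$ are standard Gaussian and independent of everything else. The vector $S_N$ is a sum of $N$ independent draws from $P$.

We use the following known results. In (F1)–(F4), $P$ is log-concave on $\mathbb R^k$, with density $f$ and covariance $\Sigma$.

**(F1)** *KLS theorem* (Bizeul et al., 2026, Theorem 1.1, building on work of Song and Zhang). If $P$ is isotropic, then $\operatorname{Var}g\le C\,\mathbb E|\nabla g|^2$ for locally Lipschitz $g\in L^2(P)$. We need two consequences. Applying it to a quadratic form gives $\operatorname{Var}|X|^2\le C\operatorname{tr}\Sigma^2$ for centered $P$. Combining it with Courtade et al. (2019, Theorem 4.1) gives $W_2(S_N,\sqrt NG)\le C\sqrt k$ for isotropic $P$.

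**(F2)** *Slicing theorem* (Klartag and Lehec, 2025). Both $H(P)$ and $-\log\|f\|_\infty$ equal $\frac12\log\det\Sigma+O(k)$. The upper bound on entropy holds without log-concavity.

**(F3)** (Fradelizi et al., 2016, Theorem 2.9.) The function $\beta\mapsto\log(\beta^k\int f^\beta)$ is concave on $(0,\infty)$. Its tangent at $1$ gives $\log\int f^\beta\le(1-\beta)H(P)+k(\beta-1-\log\beta)$.

**(F4)** *Functional Santaló inequality and its reverse* (Artstein-Avidan et al., 2004; Klartag and Milman, 2005). If $P$ is centered and $f=e^{-\Phi}$, then $c^k\le\int e^{-\Phi^*}\le(2\pi)^k$.

**(F5)** Let $Y$ be square integrable, let $U=\sqrt sY+G$, and let $\mathrm{mmse}(s)=\mathbb E|Y-\mathbb E[Y|U]|^2$. Then $\frac s2\mathrm{mmse}(s)\le\mathcal I(Y;U)\le\frac s2\mathbb E|Y|^2$, by the I-MMSE formula (Guo et al., 2005). Also $W_2(U,G)^2\le2D(U\|G)$ (Talagrand, 1996).

Let $Q$ be any distribution with finite second moment and $D(Q\|P)<\infty$. Gibbs' inequality gives $H(Q)\le\beta\,(D(Q\|P)+H(Q))+\log\int f^\beta$. Using (F3) with $\beta=e^{-y}$, we obtain
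$$D(Q\|P)\ge k(e^y-1-y),\qquad y=\frac{H(Q)-H(P)}k. \tag{5}$$
In particular, $|H(Q)-H(P)|\le D(Q\|P)+k$.

Our first proposition handles the early rounds. It will also give the lower bound in Section 6.

**Proposition 2** *Let $P$ be centered and log-concave. For $n\ge1$ and $s/n$ in the interior of the support of $P$,*
$$\int e^{\theta\cdot s-n\Lambda(\theta)}\sqrt{\det A(\theta)}\,d\theta=n^{-k/2}e^{F_n(s)+O(k)}. \tag{6}$$
*Consequently $\log\mathbb Ee^{F_n(S_{n-1})}=\frac k2\log n+O(k)$, and $Z_n(P)\le e^{Ck}$ for all $n\ge2$.*

**Proof:** Let $J(P)=\int e^{-\Lambda}\sqrt{\det A}$. The density of $P_\theta$ has supremum $e^{\Phi^*(\theta)-\Lambda(\theta)}$. So (F2) and (F4) give $J(P)\le e^{Ck}\int e^{-\Phi^*}\le e^{Ck}$.

For the lower bound, (F2) and (5) give $\sqrt{\det A(\theta)}\ge e^{H(P)-\Lambda(\theta)-Ck}$. By (F3),
$$2\Lambda(\theta/2)\le\Phi^*(\theta)+2\log\int f^{1/2}\le\Phi^*(\theta)+H(P)+Ck .$$
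Hence $J(P)\ge e^{H(P)-Ck}\int e^{-2\Lambda}\ge e^{-Ck}\int e^{-\Phi^*}\ge e^{-Ck}$.

Now let $\nabla\Lambda(\theta_0)=s/n$, and let $P'$ be the centered $n$-fold convolution of $P_{\theta_0}$. It is log-concave, and the left side of (6) equals $e^{F_n(s)}n^{-k/2}J(P')$. This proves (6).

Finally, put $s=S_{n-1}$ and take expectations. The left side of (6) becomes $J(P)$, which gives the second claim. The case $n=2$ gives $Z_2(P)\le e^{Ck}$. ■

Next we show that a small divergence forces most eigenvalues of two covariance matrices to agree. Eldan and Klartag (2011) proved comparisons of a similar kind in another setting. The passage from a variance bound to a lower-tail bound through Gaussian tilts, used in part (iii) below, appears in Brazitikos and Milman (2026).

**Proposition 3** *Let $P$ be log-concave, let $Q$ have finite second moment, and let $D=D(Q\|P)<\infty$. Let $\rho_1,\dots,\rho_k$ be the eigenvalues of $\operatorname{Cov}(P)^{-1}\operatorname{Cov}(Q)$.*

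*(a) We have $\sum_i(1-\rho_i)_+\le C\sqrt{kD}$ and $\sum_i(\log(1/\rho_i)-C)_+\le2D$.*

*(b) If $Q$ is also log-concave, then $\#\{i:\rho_i\ge u\}\le CD/\sqrt u$ for $u\ge2$, and $\#\{i:\rho_i\ge1+\varepsilon\}\le CD/\varepsilon^6$ for $0<\varepsilon\le1$.*

**Proof:** Assume that $P$ is isotropic. In each part we project onto the span of $j$ eigenvectors of $\operatorname{Cov}(Q)$. Projection preserves log-concavity and isotropy, and does not increase the divergence.

(i) *Very small eigenvalues.* Project onto the directions with $\log(1/\rho_i)>C$. By (5) and (F2),
$$D\ge H(P)-H(Q)-j\ge\tfrac12\sum(\log(1/\rho_i)-C).$$
This is the second claim of (a).

(ii) *Very large eigenvalues.* Let $Q$ be log-concave, and project onto the directions with $\rho_i\ge u$. By (F2), $y\ge\frac12\log u-C$ in (5). So $D\ge cj\sqrt u$ once $u$ exceeds an absolute constant $u_0$.

(iii) *Eigenvalues below one.* Project onto the directions with $\rho_i<1$. Let $P'$ and $Q'$ be the laws of $(X-X')/\sqrt2$, where $X,X'$ are independent draws from the projection of $P$ and of $Q$, respectively. Then $D(Q'\|P')\le2D$, and $P'$ is symmetric, isotropic and log-concave.

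For $0<s\le1$, let $P'_s\propto e^{-s|x|^2}P'$. Write $\Sigma_s$ for its covariance, $v(s)$ for the variance of $|X|^2$ under it, and $d(s)=D(P'_s\|P')$. Differentiation gives $d'(s)=sv(s)$.

The Brascamp–Lieb inequality gives $\Sigma_s\preceq I/(2s)$. By (ii), at most $Cd(s)/\sqrt u$ eigenvalues of $\Sigma_s$ exceed $u\ge u_0$. So (F1) yields
$$v(s)\le C\operatorname{tr}\Sigma_s^2\le C\big(j+d(s)s^{-3/2}\big).$$
Thus $d'(s)\le Cjs+Cd(s)/\sqrt s$, with $d(0)=0$. Grönwall's inequality gives $d(s)\le Cjs^2$, and hence $v(s)\le Cj$.

Since $v(s)$ is the second derivative of $\log\mathbb E_{P'}e^{-s|X|^2}$, this logarithm is at most $-sj+Cjs^2$. The Donsker–Varadhan inequality now gives $-s\sum\rho_i\le2D-sj+Cjs^2$, that is,
$$\sum(1-\rho_i)\le2D/s+Cks.$$
If $D\le k$, take $s=\sqrt{D/k}$. Otherwise the first claim of (a) is trivial.

(iv) *Eigenvalues above one.* Let $Q$ be log-concave, and project onto the directions with $\rho_i\ge1+\varepsilon$. Let $X$ follow the projection of $Q$, and let $Y$ be its isotropic version.

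The conditional law of $Y$ given $\sqrt rY+G$ has expected divergence at most $rj/2$ from the law of $Y$. By (a), $\mathrm{mmse}_Y(r)\ge j(1-C\sqrt r)$. Data processing and (F5) give
$$\mathcal I(X;\sqrt sX+G)\ge\mathcal I\big(Y;\sqrt{(1+\varepsilon)s}\,Y+G\big)\ge(1+\varepsilon)\frac{sj}2(1-C\sqrt s).$$
Under $P$, the same mutual information is at most $sj/2$. For $s=c\varepsilon^2$, the entropies of the two channel outputs therefore differ by at least $c\varepsilon^3j$. The output under $P$ is log-concave, and the divergence between the outputs is at most $D$. So (5) gives $D\ge c\varepsilon^6j$. The case $\varepsilon=1$ also covers the range $2\le u\le u_0$ left open in (ii). ■

For the rest of the section, $P$ is isotropic and log-concave. For $0<t\le1$, put $\tau=t^{1/8}$ and
$$\varphi(y)=\Big(\log\frac{1+te^y}{1+t}\Big)_+,\qquad\mathcal E(\theta)=\sum_i\varphi(\log\lambda_i),\qquad B(\theta)=A(\theta)(I+tA(\theta))^{-1},$$
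where $\lambda_i$ are the eigenvalues of $A(\theta)$. The function $\varphi$ is convex, nondecreasing and 1-Lipschitz, and $\varphi(y)\le t(e^y-1)_+$. From the definitions,
$$t\operatorname{tr}B(\theta)\le\log\det(I+tA(\theta))\le tk+\mathcal E(\theta). \tag{7}$$

**Proposition 4** *For all $\theta,\theta',\theta''$ in the domain of $\Lambda$,*
$$\mathcal E(\theta)\le C\Lambda(\theta')+C\tau\big(tk+D(\theta''\|\theta')+D(\theta\|\theta'')\big).$$

**Proof:** Consider the three steps $I\to A(\theta')\to A(\theta'')\to A(\theta)$. For each step, let $\rho_i$ be the eigenvalues of the new matrix relative to the old one. Horn's log-majorization of the singular values of a product, followed by convexity of $\varphi$, gives
$$\mathcal E(\theta)\le\frac13\sum_{\rm steps}\sum_i\varphi(3\log\rho_i).$$

For the first step, use $\varphi(3\log\rho)\le Ct(1-1/\rho)_++3(\log\rho-C)_+$. Apply Proposition 3(a) to the divergence $D(0\|\theta')=\Lambda(\theta')$. This step contributes at most $Ct\sqrt{k\Lambda(\theta')}+6\Lambda(\theta')\le C(t^2k+\Lambda(\theta'))$.

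For each of the other two steps, let $D$ be the divergence of the new distribution from the old one, and apply Proposition 3(b).

- Each $\rho_i\le1+\tau$ contributes at most $7t\tau$.
- Each $\rho_i\in(1+\tau,2)$ contributes at most $7t$, and there are at most $CD/\tau^6$ of them.
- Each $\rho_i\ge2$ contributes at most $\log(1+t\rho_i^3)\le8\tau\rho_i^{3/8}$. Summing over dyadic ranges gives $\sum_{\rho_i\ge2}\rho_i^{3/8}\le CD$.

So each of these steps contributes at most $C\tau(tk+D)$. ■

We will add noise to a parameter without leaving the domain of $\Lambda$. For this we use the Moreau envelope
$$M(\eta)=\min_\theta\Big\{\Lambda(\theta)+\frac{|\eta-\theta|^2}{2t}\Big\}.$$
Let $\theta(\eta)$ be the minimizer and let $\mu(\eta)=\nabla\Lambda(\theta(\eta))$. Then
$$\eta=\theta(\eta)+t\mu(\eta),\qquad\nabla M=\mu,\qquad\nabla^2M=B(\theta),\qquad M^*(\mu)=\Lambda^*(\mu)+\tfrac t2|\mu|^2. \tag{8}$$
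Both $\theta(\cdot)$ and $\mu(\cdot)$ are Lipschitz. The map $\theta(\cdot)$ is a diffeomorphism from $\mathbb R^k$ onto the domain of $\Lambda$, with Jacobian $(I+tA(\theta))^{-1}$.

**Lemma 3** *Let $t\le c$. Fix $\eta_0\in\mathbb R^k$ and a parameter $\theta'$. Put $\theta=\theta(\eta_0+\sqrt tG)$ and $d=\mathbb ED(\theta\|\theta')$. Then*
$$\mathbb E\log\det(I+tA(\theta))\le\min\Big\{tk,\ \frac{tk}2+d\Big\}+C\Delta,\qquad\Delta=\Lambda(\theta')+\tau(tk+d).$$

**Proof:** Write $\mu=\nabla\Lambda(\theta)$. By (1), $D(\theta\|\theta')\le\Lambda(\theta')+(\theta-\theta')\cdot\mu$, so $d$ is finite. Proposition 4 with $\theta''=\theta'$ gives $\mathbb E\mathcal E(\theta)\le C\Delta$. With (7), this proves the first bound.

For the second bound, let $\bar\mu=\mathbb E\mu$. Define $\zeta$ by $\nabla\Lambda(\zeta)=\bar\mu$, and put $\bar\eta=\zeta+t\bar\mu$. By (1),
$$d-D(\zeta\|\theta')=\mathbb E\Lambda^*(\mu)-\Lambda^*(\bar\mu)\ge0. \tag{9}$$
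For $0\le s\le t$, let $\theta_s$ and $\mu_s$ be the values of $\theta(\cdot)$ and $\mu(\cdot)$ at $\bar\eta+\sqrt sG$. By (1) and (8),
$$D(\theta_s\|\zeta)\le(\theta_s-\zeta)\cdot(\mu_s-\bar\mu)\le\sqrt sG\cdot(\mu_s-\bar\mu).$$
Gaussian integration by parts and (7) give
$$\mathbb ED(\theta_s\|\zeta)\le s\,\mathbb E\operatorname{tr}B(\theta_s)\le tk+\mathbb E\mathcal E(\theta_s),$$
where the middle term is finite. Proposition 4 with $\theta''=\zeta$, together with (9), shows that $\mathbb E\mathcal E(\theta_s)$ is finite and at most $C\Delta+C\tau\,\mathbb E\mathcal E(\theta_s)$. For $t\le c$ it is therefore at most $C\Delta$. By the heat equation,
$$\mathbb EM(\bar\eta+\sqrt tG)-M(\bar\eta)=\frac12\int_0^t\mathbb E\operatorname{tr}B(\theta_s)\,ds\le\frac{tk}2+C\Delta. \tag{10}$$

Fenchel's inequality gives $M^*(\mu)\ge\mu\cdot(\bar\eta+\sqrt tG)-M(\bar\eta+\sqrt tG)$, while $M^*(\bar\mu)=\bar\mu\cdot\bar\eta-M(\bar\eta)$. Integration by parts gives $\mathbb E[\sqrt tG\cdot\mu]=t\,\mathbb E\operatorname{tr}B(\theta)$. The Gaussian Poincaré inequality gives $\mathbb E|\mu-\bar\mu|^2\le t\,\mathbb E\operatorname{tr}B(\theta)^2$. Combining these facts with (8)–(10),
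$$d\ge\mathbb E\Big[t\operatorname{tr}B(\theta)-\frac{t^2}2\operatorname{tr}B(\theta)^2\Big]-\frac{tk}2-C\Delta. \tag{11}$$

It remains to compare the bracket with the log-determinant. For an eigenvalue $\lambda$ of $A(\theta)$, put $l=\log(1+t\lambda)$. The corresponding eigenvalue of $tB(\theta)$ is $z=1-e^{-l}$. As a function of $l$, the difference $l-z+z^2/2$ vanishes at $0$ and has derivative $1-e^{-2l}\in[0,\min(1,2l)]$. It is therefore at most $t^2+\varphi(\log\lambda)$. So the log-determinant exceeds the bracket in (11) by at most $t^2k+\mathcal E(\theta)$, whose expectation is at most $C\Delta$. ■

Now fix $n\ge8$ and put $m=n-1$. Let $X$ have the law
$$Q=e^{F_n}P/Z_n(P),$$
which is the SNML prediction on the whole parameter space. Let $\hat\theta$ solve $\nabla\Lambda(\hat\theta)=X/n$. Then $\nabla F_n(X)=\hat\theta$ and $\nabla^2F_n(X)=A(\hat\theta)^{-1}/n$. Put
$$b=\mathbb E\hat\theta,\qquad\tilde\theta=\hat\theta-b,\qquad V=\mathbb E|\tilde\theta|^2,\qquad L=\mathbb E\Lambda(\hat\theta).$$

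These quantities and $\mathbb E|X|^2$ are finite. Indeed, Proposition 3(a) gives $\|A(\theta)\|\le Ce^{2\Lambda(\theta)}$. Also, $\Lambda$ increases along rays from $0$ and grows at least linearly at infinity. So $|\hat\theta|$ and $|X|$ are bounded by a multiple, depending on $P$ and $n$, of $e^{3\Lambda(\hat\theta)}$. Finally, $\mathbb Ee^{(n-2)\Lambda(\hat\theta)}\le Z_2(P)<\infty$.

The next lemma says that we only need to consider distributions $P$ for which $\hat\theta$ fluctuates little.

**Lemma 4** *For every centered log-concave $P^0$ on $\mathbb R^k$, there is an isotropic log-concave $P$ on $\mathbb R^k$ with $Z_n(P)\ge Z_n(P^0)$ and*
$$nV+\mathbb E\operatorname{tr}(I-A(\hat\theta))_+\le\frac{2k}m+C\sqrt{kL}. \tag{12}$$

**Proof:** First take $P^0$ as the carrier, and put $g(v)=\log\mathbb E_{P^0}e^{F_n(X+v)}$. For $v\in m\Xi$, let $P^v$ be the member with mean $v/m$, translated to have mean zero. Substitution in the definition gives
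$$\log Z_n(P^v)=g(v)-F_m(v).$$
By Proposition 2, this lies in $[0,Ck]$. Thus the convex function $g$ is finite, and hence continuous, on $m\Xi$. The sublevel sets of $F_m$ are compact subsets of $m\Xi$, because $P^0$ gives no mass to supporting hyperplanes of $\Xi$.

So $g-(1+\frac1n)F_m$ attains its maximum over $m\Xi$ at some $v^*$. Comparison with $v=0$ shows that $Z_n(P^{v^*})\ge Z_n(P^0)$.

Let $P$ be the isotropic version of $P^{v^*}$, and redefine $g,F_m,F_n$ using $P$. For $g$ and $F_m$, this amounts to an affine change of variable taking $v^*$ to $0$, and the subtraction of affine functions. Maximality therefore gives, for small $y$,
$$g(y)+g(-y)-2g(0)\le\big(1+\tfrac1n\big)\big(F_m(y)+F_m(-y)\big)=\frac{n+1}{nm}|y|^2+o(|y|^2).$$

With $X\sim Q$, let $\beta=F_n(X+y)-F_n(X)-\hat\theta\cdot y\ge0$ and $\xi=\beta+\tilde\theta\cdot y$. Then
$$e^{g(y)-g(0)-b\cdot y}=1+\mathbb E\big[\beta+(e^\xi-1-\xi)\big].$$
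The integrand is nonnegative. Let $y\to0$ along each coordinate axis in both directions, apply Fatou's lemma, and sum over the axes. This gives
$$V+\frac1n\mathbb E\operatorname{tr}A(\hat\theta)^{-1}\le\frac{(n+1)k}{nm}.$$
Equivalently,
$$nV+\mathbb E\operatorname{tr}(A(\hat\theta)^{-1}-I)_+\le\frac{2k}m+\mathbb E\operatorname{tr}(I-A(\hat\theta)^{-1})_+ .$$
By Proposition 3(a), applied to $D(0\|\hat\theta)=\Lambda(\hat\theta)$, the last term is at most $C\sqrt{kL}$. Since $(1-\lambda)_+\le(1/\lambda-1)_+$, (12) follows. ■

We can now prove the main result.

**Theorem 5** *There is an absolute constant $C$ such that, for every $k$, every centered log-concave $P$ on $\mathbb R^k$ and every $n\ge2$,*
$$\log Z_n(P)\le\frac k{2n}+\frac{Ck}{n^{33/32}}. \tag{13}$$
*Consequently, for every log-concave exponential family, every parameter set $\Theta_0$ as in Section 2.1, every sequence admissible at time $1$, and every $n\ge1$,*
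$$\mathcal R(P_{\rm SNML};x^n\mid x_1)\le\frac k2\log n+Ck .$$

**Proof:** The regret bound follows from (13), Proposition 1 and (2). By Proposition 2, it suffices to prove (13) for $n$ larger than an absolute constant. By Lemma 4, we may assume that $P$ is isotropic and satisfies (12). Write $Z=Z_n(P)$.

*Step 1: a change of variables.* For $t\le c$ and $X\sim Q$, define
$$\eta=b+tX+\sqrt tG,\qquad\theta=\theta(\eta),\qquad W=X-\mu(\eta),\qquad w=\mathbb E|W|^2.$$
By (8), $\theta-b=\sqrt tG+tW$. Let $Q_\eta$ be the conditional law of $X$ given $\eta$, and put
$$D_1=\mathbb ED(\theta\|\hat\theta),\qquad D_2=\mathbb ED(Q_\eta\|P_\theta).$$

Let $\gamma_t$ be the $N(0,tI)$ density. By a change of variables, the function $\nu(\eta)=\gamma_t(\theta-b)/\det(I+tA(\theta))$ has integral at most $1$. We compare the joint law of $(X,\eta)$ with $P_\theta(dx)\,\nu(\eta)\,d\eta$. The log-likelihood ratio is the sum of the two terms
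$$\log\frac{dQ}{dP_\theta}(X)=-\log Z-m\Lambda(\hat\theta)-D(\theta\|\hat\theta)+(\hat\theta-\theta)\cdot W,$$
$$\log\frac{\gamma_t(\sqrt tG)}{\nu(\eta)}=\sqrt tG\cdot W+\frac t2|W|^2+\log\det(I+tA(\theta)).$$
All terms are integrable, by the moment bounds before Lemma 4, the Lipschitz property of $\theta(\cdot)$ and $\mu(\cdot)$, and Lemma 3. By the chain rule, the expectation of the sum is at least $D_2$. Substituting $\hat\theta-\theta=\tilde\theta-\sqrt tG-tW$ gives
$$\log Z+mL+D_1+D_2+\frac{tw}2\le\mathbb E\log\det(I+tA(\theta))+\mathbb E[\tilde\theta\cdot W]. \tag{14}$$

*Step 2: orders of magnitude.* Apply the first bound of Lemma 3 conditionally on $X$, with $\theta'=\hat\theta$. Use $\log Z\ge0$ and $\mathbb E[\tilde\theta\cdot W]\le V/t+tw/4$. For large $n$ and $t\le c$, (14) yields
$$nL+D_1+D_2+tw\le C(tk+V/t).$$
By (12), $V\le C(k/n^2+L)$. Choose $t=K/n$, with $K$ a large absolute constant, so that the resulting multiple of $nL$ on the right can be absorbed on the left. With (12), this gives
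$$L\le\frac{Ck}{n^2},\qquad V\le\frac{Ck}{n^2},\qquad\mathbb E\operatorname{tr}(I-A(\hat\theta))_+\le\frac{Ck}n. \tag{15}$$

These three quantities do not depend on $t$. So for every $t\in[1/n,c]$,
$$D_1+D_2\le Ctk,\qquad w\le Ck. \tag{16}$$
For such $t$, insert the second bound of Lemma 3 into (14). The term $D_1$ cancels, leaving
$$\log Z+mL+\frac t2(w-k)\le\mathbb E[\tilde\theta\cdot W]+C\tau tk. \tag{17}$$
Since $\mathbb E[\tilde\theta\cdot W]\le\sqrt{Vw}\le Ck/n$, it follows that
$$w\le k+Ck\Big(\frac1{nt}+\tau\Big). \tag{18}$$

*Step 3: a second observation reveals little about $W$.* Let $U=\sqrt tW+G'$ and $w'=\mathbb E|W-\mathbb E[W|U]|^2$. We claim that
$$w\ge w'\ge k-Ck\sqrt t. \tag{19}$$

For positive definite matrices, put $\delta(A_1,A_2)=\operatorname{tr}(I-A_2^{-1/2}A_1A_2^{-1/2})_+$. This satisfies $\delta(A_1,A_3)\le\delta(A_1,A_2)+\delta(A_2,A_3)$. To see it, normalize $A_3=I$, and let $K_1,K_2$ be the positive parts whose traces appear on the right. The eigenvalues of $A_1$ dominate those of $(I-K_1)^{1/2}(I-K_2)(I-K_1)^{1/2}$. The latter lie in $[0,1]$ and sum to at least $k-\operatorname{tr}K_1-\operatorname{tr}K_2$.

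Let $\Sigma=\operatorname{Cov}(X\mid\eta,U)$. Since $X-W$ is a function of $\eta$, we have $w'\ge\mathbb E\operatorname{tr}\Sigma$. The conditional law of $X$ given $(\eta,U)$ has expected divergence from $P_\theta$ equal to
$$D_2+\mathcal I(X;U\mid\eta)\le D_2+tw/2\le Ctk.$$
Proposition 3(a), Jensen's inequality, (15) and (16) now give
$$k-w'\le\mathbb E\big[\delta(\Sigma,A(\theta))+\delta(A(\theta),A(\hat\theta))+\delta(A(\hat\theta),I)\big]\le Ck\sqrt t+C\sqrt{kD_1}+\frac{Ck}n\le Ck\sqrt t .$$
This proves (19).

*Step 4: the correlation term.* Take $N=\lceil m^{17/16}\rceil$ and $t=N/m^2$, so that $\sqrt{Nt}=mt$. For large $n$ this $t$ lies in $[1/n,c]$. By (F5),
$$W_2(U,G)^2\le2D(U\|G)=tw-2\,\mathcal I(W;U)\le t(w-w').$$
By (F1), we can therefore construct a vector $S$ with the law of $S_N$, conditionally independent of all other variables given $U$, such that
$$\big(\mathbb E|S-\sqrt NU|^2\big)^{1/2}\le C\sqrt k+mt\sqrt{w-w'} .$$

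Apply the Donsker–Varadhan inequality conditionally on $\hat\theta$, and then data processing along $\hat\theta\to W\to U\to S$. Since $\mathbb ES=0$,
$$\mathbb E[\tilde\theta\cdot S]=\mathbb E[\hat\theta\cdot S]\le NL+\mathcal I(\hat\theta;S)\le NL+\frac{tw}2 .$$
Also $\mathbb E[\tilde\theta\cdot\sqrt NU]=mt\,\mathbb E[\tilde\theta\cdot W]$. Using the Cauchy–Schwarz inequality and dividing by $mt$, we get
$$\mathbb E[\tilde\theta\cdot W]\le mL+\frac w{2m}+\sqrt V\Big(\frac{C\sqrt k}{mt}+\sqrt{w-w'}\Big). \tag{20}$$

*Step 5: conclusion.* Insert (20) into (17). The terms $mL$ cancel. By (19), $\frac t2(k-w)\le Ckt^{3/2}\le C\tau tk$. With (15), this gives
$$\log Z\le\frac w{2m}+\frac{C\sqrt k}n\Big(\frac{\sqrt k}{nt}+\sqrt{w-w'}\Big)+C\tau tk .$$
Our choice of $t$ gives $nt\asymp n^{1/16}$, $\tau\asymp n^{-15/128}$ and $\tau t\asymp n^{-135/128}$. By (18) and (19), both $w-k$ and $w-w'$ are at most $Ckn^{-1/16}$. Hence $\log Z\le\frac k{2n}+Ckn^{-33/32}$. ■

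For compact $\Theta_0$, Theorem 5 bounds the ordinary regret by $r_1+\frac k2\log n+Ck$. The family and the parameter set then enter only through $r_1$, the minimax regret of the one-round game.

## 5 Examples

### 5.1 Gaussian, Gamma and Wishart Distributions

Suppose that the laws of the sufficient statistic under different parameters are affine images of one another. Then the left side of (3) does not depend on $\theta$, and Theorem 2 applies with $\Theta_0=\Theta$. This covers gamma and Wishart families with known shape. It also covers $d$-variate Gaussians with unknown mean and covariance, where $k=d(d+3)/2$. For these Gaussians, admissibility means that the initial sample covariance is nonsingular.

### 5.2 Log-Concave Distributions

Theorem 5 covers the densities proportional to $e^{\theta\cdot x}$ on any convex body, with unrestricted $\theta$. It also covers Gaussians with known covariance truncated to any open convex set.

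For $k$ independent exponential coordinates with unrestricted rates, $r_n=k\big(n\log\frac n{n-1}-1\big)$ on every admissible sequence (Kotłowski and Grünwald, 2011, Section 5.2). So SNML equalizes the regret after the first round and is minimax. By Stirling's formula, this regret is
$$\frac k2\log n+k\Big(1-\frac12\log2\pi+o(1)\Big).$$
Since $1-\frac12\log2\pi>0$, no strategy can replace the term $Ck$ in Theorem 5 by $o(k)$.

### 5.3 A Family for Which the Bound Fails

Take a pyramid in $\mathbb R^3$ with apex $0$ over a regular polygon with vertices $v_1,\dots,v_N$. Let $h$ be Lebesgue measure on the pyramid plus unit atoms at all $N+1$ vertices, and let $\Theta_0=\mathbb R^3$.

Each segment $[0,v_j]$ is an edge, so the family approximates every distribution on $\{0,v_j\}$. For sequences of length $i$, this gives
$$\hat P(0,\dots,0)=1,\qquad\hat P(0,\dots,0,v_j)\ge\frac1i\Big(1-\frac1i\Big)^{i-1}\ge\frac1{ei}.$$
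On the all-zero sequence, the atoms alone therefore give $r_i\ge\log(1+\frac N{ei})$.

Now $\hat P(x^i)=e^{i\psi^*(\bar x_i)}$, and a closed convex function that is finite on a polytope is continuous there. So the same bound holds in the limit as $x_1$ tends to $0$ from the interior. For every fixed $n_0$, the worst-case regret of SNML over admissible sequences is thus at least $\frac Ne\log n$ minus a constant. For $N\ge5$, this coefficient exceeds $k/2=3/2$.

## 6 SNML, Jeffreys' Prior and the Minimax Regret

Jeffreys' prior has density proportional to $\sqrt{\det\nabla^2\psi(\theta)}$ and may be improper. Proposition 2 lets us compare its Bayes strategy, SNML and the minimax strategy.

**Theorem 6** *Let the family be log-concave, let $\Theta_0=\Theta$, and fix $x_1\in\Xi$. For every $n\ge1$, the worst case of $\mathcal R(q;x^n\mid x_1)$ over $x_2,\dots,x_n$ equals $\frac k2\log n+O(k)$ for each of the following strategies $q$: the minimax strategy with horizon $n$, Bayes with Jeffreys' prior, and SNML.*

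**Proof:** Let $P$ be the member with mean $x_1$, translated to have mean zero. By the equalizer argument of Shtarkov (1987), the minimax value is
$$\log\int\frac{\hat P(x^n)}{\hat P(x_1)}\,h(dx_2)\cdots h(dx_n)=\log\mathbb Ee^{F_n(S_{n-1})}.$$
This is $\frac k2\log n+O(k)$ by Proposition 2.

By (6), the integral of $P_\theta(x^n)$ against $\sqrt{\det\nabla^2\psi(\theta)}\,d\theta$ is $\hat P(x^n)n^{-k/2}e^{O(k)}$. Dividing by the case $n=1$ gives the claim for Bayes.

The worst-case regret of SNML lies between the minimax value and the bound of Theorem 5. ■

## 7 Conclusions and Further Work

The bound $\frac k2\log n+O(1)$ for SNML does not need a compact parameter set: uniformly exponential standardized tails suffice. For log-concave families, one initial outcome is enough. On the whole parameter space, looking only one step ahead then costs at most an absolute constant per parameter, in every dimension and at every horizon.

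We have not computed $C$ or optimized the exponent $33/32$. It would be interesting to know whether the remainder in (13) is $O(k/n^2)$, and whether a bound with an absolute constant holds for a comparably broad class of discrete families.
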